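# Double TD-Learning Beyond Linear Parameterizations: Convergence Holds Exactly for Bi-Log-Concave Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double TD-learning algorithm (D-TD) of Lee and He trains two value estimates that bootstrap from each other, with a coupling term that pulls their parameters together. Under linear function approximation, it converges for every coupling strength. We determine how far this guarantee extends when each weight is obtained from its parameter through an increasing link function. Standard TD-learning and uncoupled D-TD remain convergent for every link of at most exponential growth.

We prove that coupled D-TD converges on all on-policy problems if and only if the link is *bi-log-concave*. For any other link and any positive coupling strength, we construct a realizable problem on which the iterates, started from an open set, oscillate forever with probability close to one. Thus $\tanh$ is safe and $\arctan$ is not. Among links that can represent all real weights, only the affine ones are safe.

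## 1 Introduction

Many deep reinforcement learning algorithms keep a second copy of their parameters for computing target values [1, 2]. Lee and He [3] studied this practice in the setting of policy evaluation. Their symmetric algorithm, D-TD, takes the form

$$
\theta_{k+1}=\theta_k+\alpha_k\big[(r+\gamma J_{\tilde\theta_k}(s')-J_{\theta_k}(s))\nabla_\theta J_{\theta_k}(s)+\delta(\tilde\theta_k-\theta_k)\big],
$$

with the mirrored update for the target variable $\tilde\theta_k$. The coupling $\delta(\tilde\theta_k-\theta_k)$ is their addition to double Q-learning, and its purpose is to make the two copies agree. They established convergence for linear $J_\theta$ [3, Theorem 2], and offered the result as a step towards nonlinear approximation.

In this work, we ask how much nonlinearity that theorem can tolerate. Standard TD-learning can itself diverge with a general nonlinear approximator [4], so the question is informative only for approximators on which TD-learning works. We consider

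$$
J_\theta(s)=\sum_{i=1}^n f(\theta_i)\phi_i(s),
$$

where $f$ is an increasing *link*. This is the usual way to keep weights positive or bounded. Here TD-learning converges under a mild growth condition, and the mean dynamics of D-TD have a unique equilibrium, which is locally stable.

Nevertheless, the coupling can destroy convergence, and we identify exactly when. D-TD converges on every problem if and only if $\log(f-\inf f)$ and $\log(\sup f-f)$ are concave, with a limiting convention for unbounded $f$. Otherwise, it can be trapped in a persistent oscillation that survives sampling noise. In particular, the guarantee of [3] is already lost for $f(x)=x+10^{-6}\sin x$.

**Related work.** The closest result is [3, Theorem 2]. Later convergence analyses of double estimators treat tabular [5, 6] or linear [7] models. A symmetric tracking rule has also been used in deep Q-learning, with a tabular analysis [8]. The spurious fixed points in [9] arise from maximization under approximation noise, whereas our examples have no maximization and no spurious fixed point. Sufficient conditions for nonlinear TD-learning appear in [10, 11], and for frozen targets in [12, 13]. We know of no earlier characterization of the nonlinearities that D-TD admits.

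Several tools are borrowed. The correspondence between reparameterization and mirror descent [14], together with mirror-descent TD-learning [15], suggests our Lyapunov function. Bi-log-concavity was introduced for distribution functions in [16]. The counterexample follows the principle of converse passivity theorems [17, 18]: an element that produces energy can be destabilized by a passive environment. Those theorems do not apply here, because our environment must consist of a constant matrix and copies of the same element. We build it from a parametric oscillator [19] and a damping device used in quantum control [20].

## 2 Preliminaries

**Notation.** Scalar functions act on vectors coordinatewise, $\odot$ is the coordinatewise product, $\|x\|_M^2=x^TMx$, and $M^H$ is the conjugate transpose.

### 2.1 Markov Decision Process

A fixed policy $\pi$ induces a finite ergodic Markov chain with transition matrix $P$ and stationary distribution $d>0$. Let $D=\operatorname{diag}(d)$. Rewards are bounded with mean vector $R$, the discount factor is $\gamma\in(0,1)$, and $J^\pi=(I-\gamma P)^{-1}R$. As in [3], transitions $(s,r,s')$ are sampled independently with $s\sim d$. The deterministic step-sizes satisfy

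$$
0<\alpha_k\le1,\qquad \sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty. \tag{1}
$$

### 2.2 Function Approximation with a Link

Let $\Phi$ have rows $\phi(s)^T$ and full column rank $n$. Define

$$
C=\Phi^TD\Phi,\qquad B=\Phi^TDP\Phi,\qquad w^*=(C-\gamma B)^{-1}\Phi^TDR .
$$

Since $\|Pv\|_D\le\|v\|_D$ for all $v$ [4, Lemma 1], we have

$$
|x^TBy|\le\|x\|_C\|y\|_C. \tag{2}
$$

A *link* is a $C^\infty$ function $f:\mathbb R\to\mathbb R$ with $f'>0$. Its range is denoted by $\mathcal I=(f_-,f_+)$, and $J_\theta=\Phi f(\theta)$.

**Assumption 1.** The linear TD solution is representable, that is, $w^*\in\mathcal I^n$.

A *problem* is a choice of chain, rewards, discount factor and features satisfying these conditions. We write $\theta^*=f^{-1}(w^*)$. Since the updates need not be globally Lipschitz, we use the following notion of convergence.

**Definition 1.** An algorithm *converges* on a problem if two conditions hold for every initial point. First, under (1), its parameter vectors tend to $\theta^*$ almost surely on the event that they are bounded. Second, the probability of that event tends to one as $\sum_k\alpha_k^2\to0$.

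## 3 Double TD-Learning (D-TD)

> **Algorithm 1: D-TD [3] with link $f$**
>
> Initialize $\theta_0,\tilde\theta_0$. For $k=0,1,\dots$:
>
> 1. Sample $(s,r,s')$.
> 2. Let $g_k=\phi(s)\big(r+\gamma J_{\tilde\theta_k}(s')-J_{\theta_k}(s)\big)$.
> 3. Let $\tilde g_k=\phi(s)\big(r+\gamma J_{\theta_k}(s')-J_{\tilde\theta_k}(s)\big)$.
> 4. Update $\theta_{k+1}=\theta_k+\alpha_k[f'(\theta_k)\odot g_k+\delta(\tilde\theta_k-\theta_k)]$.
> 5. Update $\tilde\theta_{k+1}=\tilde\theta_k+\alpha_k[f'(\tilde\theta_k)\odot\tilde g_k+\delta(\theta_k-\tilde\theta_k)]$.

Standard TD-learning is the case $\theta_0=\tilde\theta_0$. All our results on D-TD also hold when $g_k$ and $\tilde g_k$ use independent samples.

With $u=f(\theta)-w^*$ and $\tilde u=f(\tilde\theta)-w^*$, the associated ODE is

$$
\begin{aligned}
\dot\theta&=-f'(\theta)\odot(Cu-\gamma B\tilde u)+\delta(\tilde\theta-\theta),\\
\dot{\tilde\theta}&=-f'(\tilde\theta)\odot(C\tilde u-\gamma Bu)+\delta(\theta-\tilde\theta).
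\end{aligned}\tag{3}
$$

For $c\in\mathcal I$, define the *energies*

$$
E_c(x)=\int_{f^{-1}(c)}^x\frac{f(y)-c}{f'(y)}\,dy,\qquad
\mathcal E=\sum_i\big[E_{w_i^*}(\theta_i)+E_{w_i^*}(\tilde\theta_i)\big].
$$

Differentiating along (3) gives

$$
\dot{\mathcal E}=-\mathcal D-\delta\sum_i\big(E'_{w_i^*}(\theta_i)-E'_{w_i^*}(\tilde\theta_i)\big)(\theta_i-\tilde\theta_i), \tag{4}
$$

where, by (2),

$$
\mathcal D=\|u\|_C^2+\|\tilde u\|_C^2-\gamma u^TB\tilde u-\gamma\tilde u^TBu\ \ge\ (1-\gamma)\big(\|u\|_C^2+\|\tilde u\|_C^2\big).
$$

The next proposition rules out the obvious ways in which D-TD could fail.

**Proposition 1.** *Fix any link and any problem.*

1. *For every $\delta\ge0$, the only equilibrium of (3) is $(\theta^*,\theta^*)$, and it is locally asymptotically stable.*
2. *If $f'/(1+|f|)$ is bounded, then standard TD-learning and D-TD with $\delta=0$ converge.*

## 4 Convergence for Bi-Log-Concave Links

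The coupling term in (4) dissipates energy whenever the functions $E_c$ are convex. This leads to the following condition.

**Definition 2.** A link is *bi-log-concave* if

$$
E_c''(x)=1-\frac{(f(x)-c)f''(x)}{f'(x)^2}\ge0\qquad\text{for all }x\in\mathbb R,\ c\in\mathcal I. \tag{5}
$$

The expression is affine in $c$, so (5) says that $\log(f-f_-)$ and $\log(f_+-f)$ are concave. When $f_-=-\infty$, the first condition means that $f$ is concave. When $f_+=\infty$, the second means that $f$ is convex.

**Theorem 1.** *If $f$ is bi-log-concave, then D-TD converges on every problem for every $\delta\ge0$. If $f$ and $f''/f'$ are also bounded, then $\theta_k\to\theta^*$ and $\tilde\theta_k\to\theta^*$ with probability one under (1).*

Proposition 1 and Theorem 1 are proved in Appendix A.

## 5 Non-Convergence for All Other Links

Condition (5) was derived from one particular Lyapunov function, so one might expect it to be conservative. Our main result shows that it cannot be weakened.

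**Theorem 2.** *Suppose that the link $f$ is not bi-log-concave. There is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$ and every $\delta>0$, there exist*

- *a problem with deterministic nonnegative rewards and $J^\pi=J_{\theta^*}$,*
- *a nonempty open set $\mathcal O$ of initial points, and*
- *constants $c_0,K_0>0$*

*with the following property. Start D-TD in $\mathcal O$ with any step-sizes satisfying (1). With probability at least $1-K_0\sum_k\alpha_k^2$, the iterates are bounded, have no limit, and satisfy*

$$
\|J_{\theta_k}-J^\pi\|_D+\|J_{\tilde\theta_k}-J^\pi\|_D\ge c_0\qquad\text{for all }k.
$$

**Corollary 1.** *Fix $\delta>0$. D-TD converges on every problem if and only if $f$ is bi-log-concave. If $f(\mathbb R)=\mathbb R$, this holds if and only if $f$ is affine.*

Indeed, a bi-log-concave link onto $\mathbb R$ is both concave and convex.

The proof of Theorem 2 is in Appendix B. Where (5) fails, the coupling produces energy, but only while the copies disagree, and the same coupling removes their disagreement. We therefore use two groups of parameters.

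The first group is a *clock*, which oscillates with a prescribed waveform and loses almost no energy. The second is a *load*, which the clock drives so that its two copies separate mainly where $E_c''<0$. The energy produced in the load sustains the clock.

**Remark 1.** A simple repair is to couple the weights instead of the parameters, in the spirit of functional regularization [21]. Replace $\delta(\tilde\theta-\theta)$ by $\delta f'(\theta)\odot(f(\tilde\theta)-f(\theta))$, and likewise in the mirrored update. The last term of (4) becomes $-\delta\|u-\tilde u\|^2$. The proof of Proposition 1 then gives convergence for every $\delta\ge0$ whenever $f'/(1+|f|)$ is bounded.

## 6 Examples

The table applies Corollary 1 to some common links. Standard TD-learning converges for all of them.

| Link $f(x)$ | Check of (5) | D-TD with $\delta>0$ |
|---|---|---|
| $\tanh x$ | $f'E_c''=(f-c)^2+1-c^2>0$ | converges with probability one |
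| logistic sigmoid | rescaled $\tanh$ | converges with probability one |
| $e^x$ | $E_c''=ce^{-x}>0$ | converges |
| $\log(1+e^x)$ | convex, and $ff''/f'^2=e^{-x}\log(1+e^x)\le1$ | converges |
| $\arctan x$ | $E_{3/2}''(2)=4\arctan2-5<0$ | can oscillate forever |
| $\sinh x$ | onto $\mathbb R$, not affine | can oscillate forever |
| $x+\epsilon\sin x$, $0<\epsilon<1$ | onto $\mathbb R$, not affine | can oscillate forever |

## 7 Conclusion

We have characterized the coordinatewise reparameterizations under which the convergence guarantee for D-TD survives. The coupling is harmless for linear models. For every link that is not bi-log-concave, it can create a persistent oscillation on a realizable on-policy problem.

Our construction uses discount factors close to one and gives no useful bound on the number of features. It therefore does not indicate how often the failure occurs in practice. Open questions include (1) the smallest such example for a given link, (2) the safe links at a fixed discount factor, and (3) an analogue of (5) for multilayer networks.

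## References

[1] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.

[2] H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.

[3] D. Lee and N. He. Target-based temporal-difference learning. *ICML*, 2019. arXiv:1904.10945.

[4] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.

[5] H. Xiong, L. Zhao, Y. Liang, and W. Zhang. Finite-time analysis for double Q-learning. *NeurIPS*, 2020.

[6] H. Na and D. Lee. Finite-time analysis of simultaneous double Q-learning. arXiv:2406.09946.

[7] W. Weng, H. Gupta, N. He, L. Ying, and R. Srikant. The mean-squared error of double Q-learning. *NeurIPS*, 2020.

[8] Deep Q-learning with gradient target tracking. arXiv:2503.16700, 2025.

[9] Z. Ren et al. On the estimation bias in double Q-learning. arXiv:2109.14419, 2021.

[10] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.

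[11] D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.

[12] M. Fellows, M. Smith, and S. Whiteson. Why target networks stabilise temporal difference methods. *ICML*, 2023.

[13] K. Asadi, S. Sabach, Y. Liu, O. Gottesman, and R. Fakoor. TD convergence: an optimization perspective. *NeurIPS*, 2023.

[14] E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

[15] S. Mahadevan and B. Liu. Sparse Q-learning with mirror descent. *UAI*, 2012.

[16] L. Dümbgen, P. Kolesnyk, and R. Wilke. Bi-log-concave distribution functions. *J. Statistical Planning and Inference*, 2017.

[17] J. Colgate and N. Hogan. Robust control of dynamically interacting systems. *Int. J. Control*, 1988.

[18] S. Khong and A. van der Schaft. On the converse of the passivity and small-gain theorems for input–output maps. *Automatica*, 2018.

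[19] E. Goto. The parametron, a digital computing element which utilizes parametric oscillation. *Proc. IRE*, 1959.

[20] M. Mirrahimi et al. Dynamically protected cat-qubits: a new paradigm for universal quantum computation. *New J. Physics*, 2014.

[21] A. Piché et al. Bridging the gap between target networks and functional regularization. *TMLR*, 2023.

[22] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

# Appendix

## A Proofs of Proposition 1 and Theorem 1

We use the Robbins–Siegmund theorem [22]. Let $X_k,Y_k\ge0$ be adapted, and suppose that $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-Y_k+b_k$ for summable constants $b_k\ge0$. Then, almost surely, $X_k$ converges and $\sum_kY_k<\infty$.

**Lemma 1.** *If $\mathcal E$ has compact sublevel sets and $\dot{\mathcal E}\le-\mathcal D$ along the mean ODE, then the algorithm converges.*

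**Proof.** Fix $L>\mathcal E_0$ and stop when $\mathcal E_k$ first exceeds $L$. Before stopping, the iterates lie in a compact set and the steps are $O(\alpha_k)$. Taylor's formula gives

$$
\mathbb E[\mathcal E_{k+1}\mid\mathcal F_k]\le\mathcal E_k-\alpha_k\mathcal D_k+K_L\alpha_k^2. \tag{6}
$$

By Markov's inequality, the probability of ever stopping is at most $(\mathcal E_0+K_L\sum_k\alpha_k^2)/L$. This is arbitrarily small if $L$ is large and then $\sum_k\alpha_k^2$ is small.

On the event of never stopping, $\mathcal E_k$ converges and $\sum_k\alpha_k\mathcal D_k<\infty$ almost surely. Hence $\liminf_k\mathcal D_k=0$, which forces $\mathcal E_k\to0$. Taking the union over integer $L$ covers all bounded trajectories. ∎

**Proof of Proposition 1.** At an equilibrium, divide the equations in (3) by $f'(\theta)$ and $f'(\tilde\theta)$, respectively, and subtract:

$$
(C+\gamma B)(u-\tilde u)=-\delta\Big(\frac1{f'(\theta)}+\frac1{f'(\tilde\theta)}\Big)\odot(\theta-\tilde\theta).
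$$

Take the inner product with $u-\tilde u$. The right side is nonpositive because $f$ is increasing. The left side is at least $(1-\gamma)\|u-\tilde u\|_C^2$. Thus $u=\tilde u$, and then $(C-\gamma B)u=0$ gives $u=0$.

Since $E_c''(f^{-1}(c))=1$, identity (4) gives $\dot{\mathcal E}\le-\mathcal D$ near the equilibrium. This proves local asymptotic stability.

If $f'/(1+|f|)$ is bounded, then $|E_c'(x)|$ is bounded away from zero for large $|x|$. Therefore $\mathcal E$ has compact sublevel sets, and Lemma 1 applies with $\delta=0$. Standard TD-learning is a special case. ∎

**Proof of Theorem 1.** Each $E_c$ is convex with a unique minimizer, and so has compact sublevel sets. The first claim follows from (4) and Lemma 1.

Suppose now that $f$ and $f''/f'$ are bounded. Then $g_k$ and $\tilde g_k$ are uniformly bounded. The derivative $f'$ is also bounded, because it is integrable and $\log f'$ is Lipschitz.

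Consider one coordinate, with values $x,\tilde x$, sample term $g$ and next value $x^+$. For $\alpha\delta\le1/2$, convexity gives

$$
\begin{aligned}
E_c(x^+)&\le(1-\alpha\delta)E_c\Big(x+\frac{\alpha f'(x)g}{1-\alpha\delta}\Big)+\alpha\delta E_c(\tilde x)\\
&\le(1-\alpha\delta)E_c(x)+\alpha\delta E_c(\tilde x)+\alpha(f(x)-c)g+O(\alpha^2).
\end{aligned}
$$

The remainder is uniform in $x$, because $E_c''=O(1+1/f')$ and $f'$ changes by a bounded factor along the step. Adding the mirrored inequality and summing over coordinates proves (6) for all large $k$, without stopping. The Robbins–Siegmund theorem then gives $\mathcal E_k\to0$ almost surely. ∎

## B Proof of Theorem 2

Sections B.1 and B.2 reduce the theorem to the construction of a deterministic system. Sections B.3 and B.4 construct that system.

### B.1 Traps

A *trap* for a smooth ODE is a nonempty compact set $\mathcal K$ such that, for some $T>0$, every solution starting in $\mathcal K$ exists on $[0,T]$ and lies in $\operatorname{int}\mathcal K$ at time $T$. By Grönwall's inequality, this property survives all perturbations of the right-hand side that are sufficiently small near these solutions.

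**Lemma 2.** *Suppose that a trap $\mathcal K$ for (3) excludes the equilibrium. There are a compact set $\mathcal N$, also excluding the equilibrium, and a constant $K_0$ with the following property. From any point of $\mathcal K$, with probability at least $1-K_0\sum_k\alpha_k^2$, the D-TD iterates stay in $\mathcal N$ and have no limit.*

**Proof.** The solutions from $\mathcal K$ sweep out a compact set. By uniqueness of solutions, this set excludes the equilibrium. Let $\mathcal N$ be a compact neighborhood of it that also does.

Write the recursion as $X_{k+1}=X_k+\alpha_k(F(X_k)+\xi_k)$, where $F$ is the field in (3). Stop the martingale $\sum_k\alpha_k\xi_k$ when the iterates leave $\mathcal N$. By Doob's inequality, its norm stays below $\epsilon$ outside an event of probability $O(\epsilon^{-2}\sum_k\alpha_k^2)$. Taking $K_0\ge\epsilon^{-2}$, we may also assume $\max_k\alpha_k\le\epsilon$.

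On the remaining event, whenever $X_k\in\mathcal K$, Grönwall's inequality keeps the iterates within $O(\epsilon)$ of the solution from $X_k$ until the accumulated step-size first reaches $T$. For small fixed $\epsilon$, they therefore stay in $\mathcal N$ and return to $\mathcal K$. Induction proves confinement.

The stopped martingale converges almost surely. Since $\sum_k\alpha_k=\infty$, any limit of confined iterates would be a zero of $F$. There is none in $\mathcal N$, by Proposition 1. ∎

### B.2 Reduced Systems

We now work with the weights $w=f(\theta)$. For $w=f(x)$ and $\tilde w=f(\tilde x)$, define

$$
m(w)=\frac1{f'(x)^2},\qquad h(w,\tilde w)=\frac{\tilde x-x}{f'(x)},\qquad
\chi(w,c)=E_c''(x)=1+\frac{(w-c)m'(w)}{2m(w)}.
$$

Let $\psi$ be an antiderivative of $m$. The first equation of (3) becomes

$$
m(w)\odot\dot w-\delta h(w,\tilde w)=-(Cu-\gamma B\tilde u). \tag{7}
$$

A *reduced system* has a state $y=(z,v)$ and finitely many *cells* $(\mu_j,c_j,a_j,b_j)$, with multiplicities $\mu_j>0$ and centers $c_j\in\mathcal I$. Put

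$$
\ell_j^\pm=(a_j,\pm b_j),\qquad w_j^\pm=c_j+(\ell_j^\pm)^Ty .
$$

Thus $z$ moves the two weights of a cell together, while $v$ separates them. We require the $\ell_j^\pm$ to span the state space. On the open convex set where all $w_j^\pm\in\mathcal I$, the dynamics are

$$
\sum_{j,\pm}\frac{\mu_j}2\,\ell_j^\pm\big[m(w_j^\pm)\dot w_j^\pm-\delta h(w_j^\pm,w_j^\mp)\big]=-Sy, \tag{8}
$$

where $S=\operatorname{diag}(S_z,S_v)$ and $S+S^T\succeq0$. The coefficient of $\dot y$ is positive definite, so (8) is a smooth ODE.

Let $\mathcal E_{\rm red}=\sum_{j,\pm}\frac{\mu_j}2E_{c_j}(f^{-1}(w_j^\pm))$. Multiplying (8) by $y^T$ gives

$$
\dot{\mathcal E}_{\rm red}=-y^TSy+\sum_j\mu_jp_j,\qquad
p_j=\frac\delta2\sum_\pm(w_j^\pm-c_j)\,h(w_j^\pm,w_j^\mp). \tag{9}
$$

We call $p_j$ the *power* of cell $j$. It vanishes when $b_j=0$.

**Lemma 3.** *For every real $n\times n$ matrix $G$ with $\|G\|_2<1$, there are a finite ergodic chain and mean-zero features with $C=I$ and $B=G$.*

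**Proof.** By the singular value decomposition, the convex hull of the orthogonal matrices is the operator-norm unit ball. Orthogonal matrices of finite order are dense in the orthogonal group, so their convex hull contains the open ball. Hence

$$
G=(1-\rho)\sum_lt_lO_l,
$$

where $\rho\in(0,1)$, the finitely many $t_l>0$ sum to one, and $O_l$ is orthogonal of order $N_l$.

Use states $(l,k,i,\pm)$ with $k\in\mathbb Z/N_l$ and $1\le i\le n$. Give each state the probability $d=t_l/(2nN_l)$ and the feature $\pm\sqrt n\,(O_l^T)^ke_i$. With probability $1-\rho$, advance $k$ by one. Otherwise, redraw the state from $d$.

This chain is ergodic with stationary distribution $d$. Direct summation gives $\mathbb E\phi(s)=0$, $\mathbb E\phi(s)\phi(s)^T=I$ and $\mathbb E\phi(s)\phi(s')^T=G$. ∎

**Lemma 4.** *Suppose that some reduced system with positive coupling has a trap excluding $0$. Then, for every $\gamma$ sufficiently close to one and every $\delta>0$, there is a problem for which (3) has a trap excluding the equilibrium. The problem has deterministic nonnegative rewards and satisfies $J^\pi=J_{\theta^*}$.*

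**Proof.** Since traps survive perturbations, we may assume that $S+S^T\succ0$ and that the $\mu_j$ are rational. After multiplying (8) by an integer and repeating cells, we may take all $\mu_j=2$.

*Choice of matrices.* Index the coordinates by $(j,\pm)$ and set $w^*_{(j,\pm)}=c_j$. Let $L$ have rows $(\ell_j^\pm)^T$, let $\Pi$ exchange the two signs, and let $Q$ be the orthogonal projector onto the range of $L$. We have $\Pi L=L\operatorname{diag}(I,-I)$, so $Q$ commutes with $\Pi$.

With $L^+$ denoting the pseudoinverse, put $\hat S=(L^+)^TSL^+$ and prescribe

$$
C=\lambda I,\qquad\gamma B=(\lambda Q-\hat S)\Pi. \tag{10}
$$

The matrix $\hat S=Q\hat SQ$ has positive definite symmetric part on the range of $L$. Hence $\|\lambda Q-\hat S\|_2<\lambda$ for all large $\lambda$.

Write $U=(u,\tilde u)$. The right sides of (7) and its mirror image together equal $-(\lambda A_1+A_0)U$, where

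$$
A_1=\begin{bmatrix}I&-Q\Pi\\-Q\Pi&I\end{bmatrix},\qquad
A_0=\begin{bmatrix}0&\hat S\Pi\\\hat S\Pi&0\end{bmatrix}.
$$

The matrix $A_1$ is symmetric positive semidefinite. Its kernel is the range of $\mathcal L=\begin{bmatrix}L\\\Pi L\end{bmatrix}$, and $\mathcal L^TA_0\mathcal L=2S$.

*Lifting the trap.* We use a standard singular perturbation argument. Decompose $U=\mathcal Ly+U_\perp$ orthogonally, and let

$$
q=\mathcal L^T\big(\psi(w),\psi(\tilde w)\big).
$$

For fixed $U_\perp$, the map $y\mapsto q$ has a positive definite Jacobian on a convex domain, so it is injective. Thus $(q,U_\perp)$ are smooth coordinates.

Because $\mathcal L^TA_1=0$, the equation for $\dot q$ does not involve $\lambda$. At $U_\perp=0$ it is (8), multiplied by two and written in the coordinate $q$. Moreover, on compact sets,

$$
\frac d{dt}U^TA_1U\le-c\lambda\|U_\perp\|^2+c'\|U_\perp\|,
$$

with $c,c'>0$ independent of $\lambda$.

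Let $\mathcal K_q$ be the given trap in the coordinate $q$, and consider

$$
\{q\in\mathcal K_q,\quad U^TA_1U\le\epsilon^2\}.
$$

First choose $\epsilon$ so small that $\mathcal K_q$ survives the resulting $O(\epsilon)$ perturbation of $\dot q$. Then choose $\lambda$ so large that $U^TA_1U$ strictly decreases whenever it equals $\epsilon^2$, throughout a compact neighborhood of the reduced solutions. The displayed set is then a trap, and it excludes $U=0$.

*Realization.* For every $\gamma>\gamma_0:=\|\lambda Q-\hat S\|_2/\lambda$, Lemma 3 realizes (10), after scaling the features by $\sqrt\lambda$. Set $R=(I-\gamma P)\Phi w^*$, so that $J^\pi=\Phi w^*$.

If the reduced system has coupling $\delta_0$, multiply the features and rewards by $\sqrt{\delta/\delta_0}$. With coupling $\delta$, the field (3) is then multiplied by $\delta/\delta_0$, which preserves the trap.

Finally, append a constant feature with a nonzero true weight in $\mathcal I$, choosing its sign and size to make $R\ge0$. The other features have mean zero, so the two new parameters decouple in (3). The product of the trap with a small sublevel set of their energy is again a trap, by the proof of Proposition 1. ∎

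### B.3 The Load

From now on, $f$ is not bi-log-concave. Choose $\omega_0,c\in\mathcal I$ with $\chi(\omega_0,c)<0$. Then $m'(\omega_0)\ne0$ and $c\ne\omega_0$. Choose $\omega_1\in\mathcal I$ so that $c$ lies strictly between $\omega_0$ and $\omega_1$.

There is also $\omega_2\in\mathcal I$ with $m''(\omega_2)\ne0$. Otherwise $m$ would be affine. Since $(f^{-1})'=\sqrt m$ and $f^{-1}$ is unbounded at both ends of $\mathcal I$, this would force $\mathcal I=\mathbb R$. Positivity would then make $m$ constant, contradicting $m'(\omega_0)\ne0$.

The load has two cells, $w_j^\pm=w_j(t)\pm v_j$ for $j=1,2$. For now, $w(t)=(w_1(t),w_2(t))$ is a prescribed periodic input, and $c_j$ is the time average of $w_j$. Define

$$
\eta_j=\frac{\psi(w_j^+)-\psi(w_j^-)}2,\qquad
\kappa_j=\frac{h(w_j^-,w_j^+)-h(w_j^+,w_j^-)}2,\qquad
\mathcal J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

Since $\partial\eta_j/\partial v_j>0$, we can regard $v_j$, $\kappa_j$ and $p_j$ as smooth functions of $(w_j,\eta_j)$. The load equation is

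$$
\dot\eta=\tau\mathcal Jv-\delta\kappa. \tag{11}
$$

Uniformly for $w_j$ in compact subsets of $\mathcal I$, Taylor expansion gives

$$
\begin{aligned}
v_j&=\frac{\eta_j}{m(w_j)}-\frac{m''(w_j)}{6m(w_j)^4}\eta_j^3+O(\eta_j^5),\qquad \kappa_j=2\eta_j+O(\eta_j^3),\\
p_j&=-2\delta\Big[\frac{\chi(w_j,c_j)}{m(w_j)}\eta_j^2+O(\eta_j^4)\Big].
\end{aligned}\tag{12}
$$

**Lemma 5.** *There are $\tau,\delta>0$ and a $2\pi$-periodic trigonometric polynomial $w^\circ$ with values in $\mathcal I^2$ such that (11) has a $2\pi$-periodic solution $\eta^\circ$ with the following properties. Its Floquet multipliers lie strictly inside the unit disc, and its power $p^\circ=p_1+p_2$ has a positive mean $\bar p$.*

**Proof.** Take $\tau=1$ and allow any period $T$ until the last step.

*Step 1: a linear solution with positive power.* Consider

$$
\dot\eta=\mathcal J\operatorname{diag}\big(1/m(w_1),1/m(w_2)\big)\eta, \tag{13}
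$$

with fundamental matrix $Y(t)$. Note that $\det Y=1$. Under the constant input $(\omega,\omega)$, the flow is a rotation with period $2\pi m(\omega)$. Call one such period a *turn at $\omega$*.

Choose $\omega,\hat\omega$ with $\sigma=\sqrt{m(\hat\omega)/m(\omega)}<1$. Under the input $(\omega,\hat\omega)$, a quarter period maps $e_1$ to $\sigma e_2$ and $e_2$ to $-\sigma^{-1}e_1$. Following it by three quarters of a turn produces the *squeeze* $\operatorname{diag}(\sigma,\sigma^{-1})$. Exchanging $\omega$ and $\hat\omega$ produces its inverse.

Form one period of the input from the following pieces, in order:

1. $N_0$ turns at $\omega_0$;
2. $N$ squeezes;
3. $N_1$ turns at $\omega_1$;
4. $N$ inverse squeezes;
5. an optional turn at $\omega_2$.

Then $Y(T)=I$. Write $c=\varrho\omega_0+(1-\varrho)\omega_1$ with $0<\varrho<1$. For fixed $N$, let $N_0,N_1\to\infty$ so that the fraction of time in the first piece tends to $\varrho$. Both means $c_j$ tend to $c$, and

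$$
\frac1T\int_0^T\sum_j\frac{\chi(w_j,c_j)}{m(w_j)}(Ye_1)_j^2\,dt\ \longrightarrow\
\varrho\frac{\chi(\omega_0,c)}{m(\omega_0)}+(1-\varrho)\sigma^{2N}\frac{\chi(\omega_1,c)}{m(\omega_1)}. \tag{14}
$$

The limit is negative for large $N$. Fix $N,N_0,N_1$ so that the left side is negative both with and without the optional turn.

*Step 2: making the solution attracting.* Define the quartic form

$$
Q_4(\xi)=-\int_0^T\sum_j\frac{m''(w_j)}{24m(w_j)^4}(Y\xi)_j^4\,dt.
$$

The optional turn changes $Q_4(e_1)$ by a nonzero amount. Include or omit it so that $Q_4(e_1)\ne0$. Set

$$
Q_2(\xi)=-2Q_4(e_1)\xi_1^2-\partial_2Q_4(e_1)\xi_1\xi_2+a\xi_2^2 .
$$

Then $Q_2+Q_4$ has a critical point at $e_1$, where its Hessian has first diagonal entry $8Q_4(e_1)$. Choose $a$ of the same sign and large enough that this Hessian is definite.

Perturb $w_1$ by $\epsilon b(t)$ during the first turn, choosing $b$ so that

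$$
-\frac{m'(\omega_0)}{2m(\omega_0)^2}\int b(t)(Y(t)\xi)_1^2\,dt=Q_2(\xi)\qquad\text{for all }\xi.
$$

Such a $b$ exists. Indeed, with $\varphi=t/m(\omega_0)$,

$$
2(Y\xi)_1^2=\|\xi\|^2+(\xi_1^2-\xi_2^2)\cos2\varphi-2\xi_1\xi_2\sin2\varphi ,
$$

so a linear combination of $1$, $\cos2\varphi$ and $\sin2\varphi$ suffices.

Substitute $\eta=\sqrt\epsilon\,Y(t)\xi$ and $\delta=\epsilon\delta_1$ into (11). By (12) and the identity $Y^{-1}\mathcal J=\mathcal JY^T$, the period map is

$$
\xi\mapsto\xi+\epsilon\big[\mathcal J\nabla(Q_2+Q_4)(\xi)-2\delta_1T\xi\big]+O(\epsilon^2),
$$

with the remainder bounded in $C^1$ on bounded sets.

For small $\delta_1>0$, the implicit function theorem gives a zero of the bracket near $e_1$. The product of $\mathcal J$ and a definite symmetric matrix has purely imaginary eigenvalues. Hence the Jacobian of the bracket at this zero has eigenvalues with real part $-2\delta_1T$.

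Fix such a small $\delta_1$ and then take $\epsilon$ small. The period map has a fixed point near $e_1$ with both multipliers inside the unit disc. By (12) and the negative sign in (14), the corresponding periodic solution has positive mean power.

*Step 3: smoothing.* Replace the input by its Fejér means. They have the same averages, take values in a fixed compact subset of $\mathcal I^2$, and converge in $L^1$. By Grönwall's inequality, the solutions and their derivatives with respect to the initial point converge uniformly on $[0,T]$. The attracting periodic solution and its positive mean power therefore persist.

Rescaling time to period $2\pi$ multiplies $\tau$, $\delta$ and the power by $T/2\pi$. ∎

### B.4 The Clock

It remains to generate the input of Lemma 5 within an autonomous reduced system.

**Lemma 6.** *Some reduced system with positive coupling has a trap excluding $0$.*

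**Proof.** Fix the objects from Lemma 5 and write

$$
w_j^\circ(t)=c_j+\operatorname{Re}\sum_{k=1}^{K_1}a_{jk}e^{ikt}.
$$

We choose, in order, tolerances $W_0$ and $\rho$, a number of harmonics $K$, and a small parameter $\epsilon$.

*Step 1: tolerances for the load.* Let $A(t)$ be the linearization of (11) along $\eta^\circ$, with transition matrix $Z(s,t)$. The matrix

$$
N(t)=\int_t^\infty Z(s,t)^TZ(s,t)\,ds
$$

is smooth, periodic and positive definite, and $\dot N+A^TN+NA=-I$.

For a phase $\varphi(t)$, put $\Delta=\eta-\eta^\circ(\varphi)$ and $W=\Delta^TN(\varphi)\Delta$. Under any input $w$ near $w^\circ(\varphi)$,

$$
\dot W=-\|\Delta\|^2+O\Big(\|\Delta\|^3+\|\Delta\|\big(\|w-w^\circ(\varphi)\|+|\dot\varphi-1|\big)\Big).
$$

Consequently, there are $W_0,\rho_0>0$ such that, whenever $\|w-w^\circ(\varphi)\|+|\dot\varphi-1|\le\rho_0$,

$$
\dot W<0\ \text{ if }W=W_0,\qquad
|p_1+p_2-p^\circ(\varphi)|\le\bar p/2\ \text{ if }W\le W_0. \tag{15}
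$$

Choose $\rho\in(0,1/2)$ so that, for $|r-1|\le\rho$, replacing each $e^{ikt}$ by $r^ke^{ikt}$ changes $w^\circ$ by at most $\rho_0/2$. Then choose $K\ge\max(K_1,2)$ with

$$
(1-\rho/2)^{2K}\le\tfrac14,\qquad(1+\rho/2)^{2K}\ge2. \tag{16}
$$

*Step 2: definition of the system.* Let $z=(x,\zeta)$, where $x=(x_1,\dots,x_K)$ and $\zeta=(\zeta_2,\dots,\zeta_K)$ are complex vectors. We regard $z$ as a real vector. Let $\Omega$ be the skew operator that multiplies $x_k$ and $\zeta_k$ by $ik$. Define

$$
\beta_k=x_k-x_1x_{k-1}\quad(2\le k\le K),\qquad H=\operatorname{Re}(\zeta^H\beta)=H_2-H_3,
$$

where $H_2$ is quadratic and $H_3$ is cubic. Both forms are invariant under $e^{t\Omega}$, so

$$
\nabla^2H_l(z)\,\Omega z=\Omega\nabla H_l(z),\qquad l=2,3. \tag{17}
$$

In particular, the constant matrix $\Omega\nabla^2H_2$ is skew. The variables $\zeta_k$ will drive $\beta$ towards zero, which enforces $x_k=x_1^k$.

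Every real cubic form is a sum of cubes of linear forms. Hence we can write $6H_3=m'(\omega_0)\sum_l(\hat a_l^Tz)^3$. For a constant $t_0>0$, introduce the cells

$$
(\mu,c,a,b)=(\epsilon^{-2}t_0^{-3},\ \omega_0,\ \epsilon t_0\hat a_l,\ 0).
$$

Their contribution to the coefficient of $\dot z$ in (8) is

$$
t_0^{-1}m(\omega_0)\sum_l\hat a_l\hat a_l^T+\epsilon\nabla^2H_3(z)+O(\epsilon^2).
$$

Fix $t_0$ so large that the first term is $\prec I$. Write its difference from $I$ as $2m(\omega_0)\sum_l\check a_l\check a_l^T$, and add the pairs of cells $(\epsilon^{-2},\omega_0,\pm\epsilon\check a_l,0)$. The first-order terms of each pair cancel. On bounded sets, the total coefficient is therefore

$$
I+\epsilon\nabla^2H_3(z)+O(\epsilon^2). \tag{18}
$$

Add two load cells with multiplicities $\epsilon^2$, centers $c_j$, vectors $b_j=e_j\in\mathbb R^2$, and $a_j^Tz=\operatorname{Re}\sum_ka_{jk}x_k$. Let $\Gamma$ and $\Gamma_K$ be the orthogonal projections onto $\zeta$ and $x_K$. Set

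$$
-S_z=\Omega+\epsilon\Omega\nabla^2H_2-\epsilon\Gamma-\epsilon^2\bar p\,\Gamma_K,\qquad -S_v=\epsilon^2\tau\mathcal J .
$$

This is a reduced system, and

$$
y^TSy=\epsilon\|\zeta\|^2+\epsilon^2\bar p|x_K|^2. \tag{19}
$$

Write $x_1=re^{i\varphi}$ and $\nu=(\zeta,\beta)$. We work in the compact region

$$
|r-1|\le\rho,\qquad\|\nu\|\le\nu_0,\qquad W\le W_0,
$$

where $\nu_0$ is a small constant. All remainders below are uniform on this region.

The $v$-component of (8) is exactly (11), with input $w_j=c_j+a_j^Tz$. It expresses $\dot v$ as an affine function of $\dot z$ with bounded coefficients. The load thus contributes only terms of order $\epsilon^2$ to the $z$-component. Using (17) and (18), we obtain

$$
\dot z=\Omega z+\epsilon\big(\Omega\nabla H(z)-\Gamma z\big)+O(\epsilon^2). \tag{20}
$$

In particular, $\dot\varphi=1+O(\epsilon)$.

*Step 3: the harmonics stay locked.* Let $\Lambda=\operatorname{diag}(2,\dots,K)$. The complex Jacobian $\partial\beta$ has full row rank, so

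$$
G=\partial\beta\,\operatorname{diag}(1,\dots,K)\,(\partial\beta)^H\succ0 .
$$

Along the field $\Omega\nabla H-\Gamma z$, the derivatives of $\zeta$ and $\beta$ are $i\Lambda\beta-\zeta$ and $iG\zeta$. The derivative of $G$ is $O(\|\zeta\|)$. For a constant $s>0$, define

$$
V=\zeta^H\Lambda^{-1}\zeta+\beta^HG^{-1}\beta-s\operatorname{Re}(i\zeta^H\beta).
$$

Its derivative along the same field is

$$
-2\zeta^H\Lambda^{-1}\zeta-s\beta^H\Lambda\beta+s\operatorname{Re}(i\zeta^H\beta)+s\zeta^HG\zeta+O(\|\nu\|^3).
$$

Choose $s$, and then $\nu_0$, small. Then $V$ is comparable to $\|\nu\|^2$, and this derivative is at most $-c'\|\nu\|^2$ for some $c'>0$.

The rotation $e^{t\Omega}$ multiplies $\zeta$ and $\beta$ by $e^{it\Lambda}$ and conjugates $G$ by the same matrix. It therefore preserves $V$. Along (20), we conclude that

$$
\dot V\le-c'\epsilon\|\nu\|^2+O(\epsilon^2\|\nu\|).
$$

Hence there is a constant $V_0$, independent of $\epsilon$, such that $\dot V<0$ whenever $V=V_0\epsilon^2$.

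On the set $V\le V_0\epsilon^2$, we have $\zeta=O(\epsilon)$ and $x_k=r^ke^{ik\varphi}+O(\epsilon)$. By the choice of $\rho$, (15) applies there for all small $\epsilon$.

*Step 4: the amplitude is confined.* Let $\Psi$ be a periodic antiderivative of $p^\circ-\bar p$, and define the corrected energy

$$
\mathcal G=\mathcal E_{\rm red}-\epsilon^2\Psi(\varphi).
$$

On the set $V\le V_0\epsilon^2$, expanding the cell energies gives

$$
\mathcal G=\tfrac12\|z\|^2+O(\epsilon)=\tfrac12\sum_{k=1}^Kr^{2k}+O(\epsilon). \tag{21}
$$

On the same set, the exact identities (9) and (19) give

$$
\epsilon^{-2}\dot{\mathcal G}=\bar p\,(1-r^{2K})+\big(p_1+p_2-p^\circ(\varphi)\big)+O(\epsilon). \tag{22}
$$

Put $\mathcal G_\pm=\frac12\sum_{k=1}^K(1\pm\rho/2)^{2k}$. Within the working region, define

$$
\mathcal K=\{V\le V_0\epsilon^2,\quad W\le W_0,\quad\mathcal G_-\le\mathcal G\le\mathcal G_+\}.
$$

For small $\epsilon$, this set is compact and contains the points with $r=1$, $\nu=0$ and $W=0$. By (21) and the bound on $V$, the constraints $|r-1|\le\rho$ and $\|\nu\|\le\nu_0$ are inactive on $\mathcal K$.

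We have already shown that the field points strictly inward where $V=V_0\epsilon^2$ or $W=W_0$. Where $\mathcal G=\mathcal G_\pm$, equation (21) gives $r=1\pm\rho/2+O(\epsilon)$. Combining (15), (16) and (22) yields

$$
\epsilon^{-2}\dot{\mathcal G}\ge\frac{\bar p}4-O(\epsilon)\ \text{ at }\mathcal G_-,\qquad
\epsilon^{-2}\dot{\mathcal G}\le-\frac{\bar p}2+O(\epsilon)\ \text{ at }\mathcal G_+.
$$

Thus, for small $\epsilon$, every solution from $\mathcal K$ lies in its interior at all positive times. So $\mathcal K$ is a trap, and it excludes $0$ because $r>1/2$. ∎

**Proof of Theorem 2.** Lemmas 6 and 4 provide the problem and a trap for (3) that excludes $(\theta^*,\theta^*)$. Let $\mathcal O$ be the interior of this trap.

By Lemma 2, with the stated probability, the iterates have no limit and remain in a compact set $\mathcal N$ that excludes $(\theta^*,\theta^*)$. Since $f$ is injective and $\Phi$ has full column rank, the continuous function

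$$
\|J_\theta-J^\pi\|_D+\|J_{\tilde\theta}-J^\pi\|_D
$$

has a positive minimum $c_0$ on $\mathcal N$. ∎
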